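# Undoing Graph Updates under SHACL Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHACL is the W3C language for constraints on RDF graphs. Ahmetaj et al. recently equipped it with an update language and asked whether an update keeps graphs valid. We ask whether an update can be taken back. An update is *lossless* if distinct valid graphs remain distinct after it, and it *retains* a query if the updated graph determines the old answer. We exhibit a lossless update that no update of the language undoes. Nevertheless, for every fixed shapes graph, ground update and query without sequence paths and Kleene star, a retained answer can be computed from the updated graph in polynomial time. In particular, lossless updates in this fragment can be rolled back in polynomial time. This follows from a theorem on two-variable logic with counting: if two sentences have no common finite model, then the reducts of their finite models to the shared vocabulary can be separated in polynomial time. Once either path operator is allowed, recovering an answer can be as hard as any decidable problem, and polynomial-time rollback of all lossless updates is equivalent to P = UP.

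## 1 Introduction

A SHACL *shapes graph* describes the admissible states of an RDF graph. Ahmetaj, Konstantinidis, Ortiz, Pareti and Šimkus [1], building on [2], introduced a language of *actions* that add and delete atoms selected by SHACL expressions. They showed that, without sequence paths and Kleene star, one can decide whether an action preserves validity on all graphs.

Two of their motivations lead to a different question. One is that it may be hard to return to a valid state after a harmful update. The other is privacy: their introductory action erases personal data. Both concern what can be learned about the old graph from the new one. Erased atoms need not be lost, because the old graph satisfied the constraints. So we ask: *if an update keeps a piece of information, can that information be recovered, by another update or at least efficiently?*

Consider a hospital that records which beds each patient can use. It must store either an assignment of beds or evidence of a shortage. Writing $\phi\sqsubseteq\psi$ for "every node selected by $\phi$ has shape $\psi$", its shapes graph is $\mathcal S_{ok}\lor\mathcal S_{short}$, where

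$$\begin{aligned}
\mathcal S_{ok}:\quad& Patient\sqsubseteq\exists(assigned\cap canUse),\qquad \top\sqsubseteq\neg{\geq_2}\,assigned^-;\\
\mathcal S_{short}:\quad& Urgent\sqsubseteq Patient,\qquad \exists canUse^-.Urgent\sqsubseteq\exists heldFor.Urgent,\\
&\top\sqsubseteq\neg{\geq_2}\,heldFor^-,\qquad \neg(Urgent\sqsubseteq\exists heldFor^-).
\end{aligned}$$

The second alternative says that the urgent patients outnumber the beds they can use. Before releasing the data, the hospital deletes all atoms over $assigned$, $heldFor$ and $Urgent$. The released graph still determines which alternative held, but finding out means solving an arbitrary instance of bipartite matching. Other constraints might hide a far harder problem, so that an update would act as encryption. We show that this never happens without sequence paths and Kleene star.

Our question is one of implicit definability over finite structures, or of determinacy of queries by views; see [4] for a survey. For first-order logic, Craig interpolation and Beth definability fail in the finite and are tied to NP ∩ coNP and to unambiguous computation [10,12]. Determined queries can be arbitrarily hard to answer [15]. Beth definability fails in the finite already for the description logic $\mathcal{ALCFI}$ [6]. Recent work on two-variable logics asks whether a definition or separator exists *in a given logic* [11,14]. We know of no earlier result that gives a polynomial-time separator for all inconsistent pairs of sentences in two-variable logic with counting, $\mathcal C^2$. Testing whether a finite structure expands to a model of one fixed $\mathcal C^2$ sentence can be NP-complete, as 3-colourability shows.

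We borrow star types and their counting equations from Pratt-Hartmann [18], and the handling of rare elements and the three-part choice of witnesses from Grädel, Kolaitis and Vardi [8]. Our algorithm combines linear programming with integer equations, as in [5], and repeats the test after fixing partial solutions, as in [7,16]. The new point is that a constant level of such a test suffices for every inconsistent pair of $\mathcal C^2$ sentences. Our contributions are:

∘ We give a plain SHACL shapes graph and a single deletion that is lossless for it, but that no action of the full language of [1] undoes (Theorem 1).

∘ We prove that any two $\mathcal C^2$ sentences without a common finite model are separated, on finite structures over their shared vocabulary, by a polynomial-time algorithm (Theorem 2).

∘ For fixed shapes graphs, ground actions and queries without sequence paths and Kleene star, we obtain polynomial-time recovery of retained answers and rollback of lossless actions (Theorem 3).

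∘ We show that adding either operator destroys the recovery theorem, and destroys the rollback theorem unless P = UP (Theorem 4).

## 2 SHACL Validation and Updates

We recall the language SHACL$^+$ and the actions of [1], over an arbitrary fixed finite vocabulary $\Sigma$ of class and property names.

**RDF Graphs.** A *graph* $G$ is a finite set of atoms $B(a)$ and $p(a,b)$. Nodes named in the expressions under consideration are called *constants* and are always taken to be present. The set $V(G)$ consists of the constants and the nodes occurring in $G$. Any other node thus disappears when its last atom is deleted.

**Shapes.** Shapes and paths are given by

$$\phi::=\top\mid B\mid c\mid\phi\land\phi\mid\neg\phi\mid{\geq_n}E.\phi,\qquad E::=p\mid p^-\mid(\phi,\phi)\mid E\cup E\mid E\setminus E\mid E\cdot E\mid E^*.$$

They denote subsets of $V(G)$ and binary relations on $V(G)$. The shape ${\geq_n}E.\phi$ holds at nodes with at least $n$ $E$-successors in $\phi$. The path $(\phi,\psi)$ is a Cartesian product, $\cdot$ is composition, and $*$ is reflexive transitive closure. We write $\exists$ for $\geq_1$, omit a trailing $\top$, and put $E\cap E'=E\setminus(E\setminus E')$. The equality, disjointness and closedness shapes of [1] are then abbreviations.

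Shapes graphs are non-recursive. After unfolding shape names, a *shapes graph* is therefore a Boolean combination of inclusions $\phi\sqsubseteq\psi$, and $G$ *validates* it if it is true in $G$.

**Actions.** The basic actions $B\xleftarrow{\oplus}\phi$ and $p\xleftarrow{\oplus}E$ add the current value of the right-hand side to $B$ or $p$. The actions $B\xleftarrow{\ominus}\phi$ and $p\xleftarrow{\ominus}E$ remove it. Complex actions are built by sequencing, $\alpha\cdot\alpha'$, and by conditionals that branch on validation of a shapes graph. All our actions are ground, that is, have no variables. We write $up(G,\alpha)$ for the result of $\alpha$ on $G$.

We call an expression, shapes graph or action *flat* if its paths use neither $\cdot$ nor $*$. This includes the fragment for which [1] proves static validation coNExpTime-complete.

## 3 Undoing Updates

A *query* $Q$ is a shapes graph, a shape or a path. Its answer $Q(G)$ is a relation of arity 0, 1 or 2, respectively.

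**Definition 1.** Let $\mathcal S$ be a shapes graph and $\alpha$ an action. Let $G,G'$ range over graphs that validate $\mathcal S$.

- $\alpha$ *retains* $Q$ under $\mathcal S$ if $up(G,\alpha)=up(G',\alpha)$ implies $Q(G)=Q(G')$. *Recovery* is then the task of computing $Q(G)$ from $up(G,\alpha)$.
- $\alpha$ is *$\mathcal S$-lossless* if $up(G,\alpha)=up(G',\alpha)$ implies $G=G'$. *Rollback* is then the task of computing $G$ from $up(G,\alpha)$.
- An action $\beta$ *undoes* $\alpha$ under $\mathcal S$ if $up(G,\alpha\cdot\beta)=G$ for all $G$.

An action is lossless exactly when it retains every name in $\Sigma$. We illustrate the definition with an example.

*Example 1.* Call the $p$-successors of a node its children. Let $\mathcal S$ consist of

$$\exists p\sqsubseteq(B\land{\geq_5}p.B)\lor(\neg B\land\neg{\geq_4}p.B),\qquad \exists p^-\sqsubseteq\neg{\geq_2}p^-,$$

and let $\alpha=(B\xleftarrow{\ominus}\exists p)$. Suppose two valid graphs have the same update, and let $Z$ be the set of nodes where they disagree on $B$. Every node of $Z$ has children, at least five of them in $B$ in one graph and at most three in the other. So it has two children in $Z$. Since no node has two parents, $|Z|\geq2|Z|$. Hence $Z=\emptyset$, and $\alpha$ is $\mathcal S$-lossless.

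The next proof uses trees in the spirit of Kolaitis's game trees [13].

**Theorem 1.** *No action undoes the lossless action of Example 1, even if it may use sequence paths, Kleene star, conditionals, constants and additional names.*

*Proof.* Fix an action $\beta$. Let $G_\ell$ be a complete 8-ary $p$-tree of height $\ell$ that avoids the constants of $\beta$. Give every node a Boolean *value*, so that each inner node has five children of its own value and three of the other. Let $B$ hold at the nodes of value 1. Then $G_\ell$ validates $\mathcal S$, and $up(G_\ell,\alpha)$ keeps $B$ only at leaves.

Leaves have height 0, and a node counts as its own ancestor. The *$j$-colour* of a tree node consists of its height and the values of its ancestors at each height $\leq j$. Each constant has a colour of its own. The $j$-colour of a pair consists of the colours of its nodes and, for two tree nodes, the height of their lowest common ancestor. A set or relation is *$j$-invariant* if membership depends only on the $j$-colour. Equality and all relations of $up(G_\ell,\alpha)$ are 0-invariant, and $j$-invariance implies $(j+1)$-invariance.

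(A) *If $(u,v)$ and $(u',v')$ have the same $j$-colour, then for each $w$ there is $w'$ such that $(u',w')$ and $(w',v')$ have the $j$-colours of $(u,w)$ and $(w,v)$.* Constants are mapped to themselves. The union of the root paths to $u,v$ maps isomorphically to that for $u',v'$, preserving values at heights $\leq j$. Extend this map along the root path to $w$. This is possible because every inner node has at least three children of each value, and at most two children are already used.

(B) *If $u,u'$ have the same $(j+n)$-colour and $\gamma$ is a $j$-colour of pairs, then the numbers of pairs $(u,v)$ and of pairs $(u',v)$ of colour $\gamma$ are equal or both at least $n$.* By (A), we may assume that both are nonzero. The cases involving constants are trivial. Otherwise $\gamma$ prescribes the height $a$ of the common ancestor and the height $b$ of $v$.

- If $a\leq j+n$, the valued subtrees below the height-$a$ ancestors of $u$ and $u'$ are isomorphic by a map sending $u$ to $u'$. So the numbers are equal.
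- If $b>j$, no values are prescribed for $v$. The numbers depend only on heights and are equal.
- Otherwise $a-b>n$, and each step down towards $v$ can be made in at least two ways. Both numbers are at least $2^n$.

By (A), the $j$-invariant relations are closed under composition. They are also closed under Boolean operations and converse, hence under transitive closure. By (B), ${\geq_n}E.\phi$ is $(j+n)$-invariant if $E$ and $\phi$ are $j$-invariant. In particular, the node set of a graph with $j$-invariant relations is $(j+1)$-invariant. So each basic action raises the level of invariance by an amount independent of $\ell$.

On any input, $\beta$ executes one of finitely many sequences of basic actions. Hence there is $j$ such that $B$ is $j$-invariant in $up(G_\ell,\alpha\cdot\beta)$ for all $\ell$. For $\ell=j+2$, all children of the root have the same $j$-colour, but only some of them are in $B$ in $G_\ell$. ∎

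## 4 Separating Two-Variable Sentences

We now prove the result behind efficient recovery. The logic $\mathcal C^2$ has two variables, equality, unary and binary predicates, and the quantifiers $\exists^{\geq n}$.

**Theorem 2.** *Let $\sigma,\tau_1,\tau_2$ be pairwise disjoint finite signatures, and let $\Phi_i$ be a $\mathcal C^2$ sentence over $\sigma\cup\tau_i$. If $\Phi_1\land\Phi_2$ has no finite model, then one can construct a polynomial-time algorithm that accepts every finite $\sigma$-structure with an expansion satisfying $\Phi_1$, and rejects every one with an expansion satisfying $\Phi_2$.*

In particular, a class of finite structures is in P whenever both it and its complement are definable in the form $\exists\bar R\,\Phi$ with $\Phi$ in $\mathcal C^2$.

**Normal Sentences.** A sentence is *normal* if it has the form

$$\forall x\forall y\,\chi\ \land\ \bigwedge_{i=1}^m\forall x\,\exists^{=1}y\,F_i(x,y),$$

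where $m\geq1$ and $\chi$ is quantifier-free and implies each $\neg F_i(x,x)$. The following is standard [9,18]; the Appendix includes a proof.

**Lemma 1.** *For every $\mathcal C^2$ sentence $\Phi$ one can compute a number $n_0$ and a normal sentence $\Phi^*$, with fresh additional predicates, such that $\Phi^*$ implies $\Phi$ and every finite model of $\Phi$ of size at least $n_0$ expands to a model of $\Phi^*$.*

**Pieces and Star Types.** Fix a normal sentence $\Phi$. A *piece* is a finite, possibly empty structure that satisfies $\forall x\forall y\,\chi$ and in which each $F_i$ is a partial function. We write $f\leq g$ if $f$ is an induced substructure of $g$, and $|g|$ for the number of nodes of $g$. The $F_i$-successors of a node are its *witnesses*. A node is *complete* if it has an $F_i$-successor for every $i$.

The *1-type* of a node and the *2-type* $tp(v,w)$ of two distinct nodes are the sets of atoms true on them. A 2-type thus includes both 1-types. We write $\bar e$ for the reverse of a 2-type $e$. A 2-type is *mutual*, *one-way* or *silent* according to whether both, one or neither of its nodes is a witness of the other.

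The *star type* of a complete node $v$ is $\{tp(v,w)\mid w\text{ is a witness of }v\}$. It determines the 1-type of $v$ and does not change when the piece is extended. Distinct witnesses of $v$ have distinct 2-types. Let $St$ be the finite set of star types occurring in pieces, and let $d=|St|$.

For $y\in\mathbb Q^{St}$ put $y[e]=\sum_{t\ni e}y_t$. We call $y$ *balanced* if $y[e]=y[\bar e]$ for every mutual $e$. A balanced integer vector is *admissible* if $y[e]$ is even for every mutual $e$ with $e=\bar e$. Its entries may be negative. Counting the star types in a finite model gives an admissible vector. The next lemma, proved in the Appendix, is a converse in the style of [18].

**Lemma 2.** *Let $g$ be a piece and $T\subseteq St$. Let $K$ be the set of complete nodes of $g$ with star type outside $T$, and put $\theta=m|K|+9m^2$. Let $y\neq0$ be admissible. Suppose that*

*(a) every witness of a node of $K$ is complete;*

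*(b) every node of $g$ outside $K$ has the 1-type of a member of $T$;*

*(c) every $t\in T$ is the star type of at least $\theta$ nodes of $g$;*

*(d) $y_t\geq\theta$ for $t\in T$, and for $t\notin T$, $y_t$ is the number of nodes of $K$ with star type $t$.*

*Then $\Phi$ has a model with exactly $y_t$ nodes of each star type $t$ that induces the same substructure on $K$ as $g$.*

We also need to know when frequent star types can be made more frequent.

**Lemma 3.** *One can compute an integer $\kappa\geq1$ with the following property. Let $T\subseteq St$, and let $y\geq0$ be balanced with $y_t>\kappa\sum_{s\notin T}y_s$ for all $t\in T$. Then some balanced integer vector is positive on $T$ and zero elsewhere.*

*Proof.* Write the balance equations as $Ay=0$, where $A$ is an integer matrix with columns $A_t$. Suppose that $T$ admits no vector as required. By Stiemke's theorem of the alternative [19], there is an integer vector $\lambda$ with $\lambda A_t\geq0$ for all $t\in T$ and $\lambda A_{t_0}\geq1$ for some $t_0\in T$. Every balanced $y\geq0$ then satisfies

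$$y_{t_0}\leq\sum_{t\in T}y_t\,\lambda A_t=-\sum_{s\notin T}y_s\,\lambda A_s\leq\max_s|\lambda A_s|\sum_{s\notin T}y_s .$$

Fix one $\lambda$ for each such $T$, and let $\kappa$ bound all the numbers $|\lambda A_s|$. ∎

**Pseudo-Models.** Let $V$ be a finite nonempty set. Let $\mathcal F$ be a family of pieces on subsets of $V$ of size at most $k$, closed under induced substructures. For $f\in\mathcal F$, the linear system $Sys(f)$ has an unknown $z_g$ for each $g\in\mathcal F$ with $f\leq g$. It contains the equation $z_f=1$ and, for each such $g$ with $|g|<k$, the equations

$$z_g=\sum\{z_h\mid w\in dom(h)\}\qquad\text{for each }w\in V\setminus dom(g),\tag{1}$$

$$z_g=\sum\{z_h\mid v\text{ has an }F_i\text{-successor in }h\}\qquad\text{for each }v\in dom(g)\text{ with no }F_i\text{-successor in }g.\tag{2}$$

In both sums, $h$ ranges over the members of $\mathcal F$ that extend $g$ by one node.

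**Definition 2.** The family $\mathcal F$ is a *$k$-pseudo-model* of $\Phi$ if it is nonempty and each $Sys(f)$ has both a nonnegative rational solution and an integer solution.

The two solutions need not be related.

**Lemma 4.** *From $\Phi$ one can compute $k$ such that, if $\Phi$ has a $k$-pseudo-model on any set $V$, then $\Phi$ has a finite model.*

*Proof.* Put

$$L_0=0,\qquad L_{j+1}=(\kappa+m)dL_j+9m^2,\qquad L=L_{d+1},\qquad k=(m+1)^2dL+m+3 .$$

Let $\mathcal F$ be a $k$-pseudo-model. For $v\in V$, a *$v$-completion* of $g\in\mathcal F$ is an extension $h\in\mathcal F$ of $g$ in which $v$ is complete and whose domain consists of $dom(g)$, $v$ and the witnesses of $v$. If $z$ solves $Sys(f)$, $f\leq g$ and $|g|+m+1\leq k$, then

$$z_g=\sum\{z_h\mid h\text{ is a }v\text{-completion of }g\}.\tag{3}$$

To see this, use (1) to add $v$ if it is absent. Then use (2) for $i=1,\dots,m$ in turn, whenever the $F_i$-successor is missing. As $\mathcal F$ is closed under substructures, every completion is reached exactly once. Taking $f=g$ shows that completions exist.

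*Step 1: fixing the rare nodes.* Start with the empty piece $f$. Suppose that some extension of $f$ in $\mathcal F$ has a complete node $v$ that is not yet a complete node of $f$, and whose star type occurs fewer than $L$ times in $f$. Then restrict that extension to $dom(f)$, $v$ and the witnesses of $v$, and take the result as the new $f$. This can happen at most $dL$ times, so the final $f$ has at most $(m+1)dL$ nodes.

Count the occurrences in $f$ of each of the $d$ star types. One of the $d+1$ open intervals $(L_j,L_{j+1})$, $0\leq j\leq d$, contains none of these counts. Let $T$ consist of the star types with count at least $L_{j+1}$. Let $K$ be the set of complete nodes of $f$ with any other star type. Then $|K|\leq dL_j$, and we have:

(i) every $t\in T$ occurs at least $(\kappa+m)|K|+9m^2$ times in $f$;

(ii) in every extension of $f$ in $\mathcal F$, the complete nodes with star type outside $T$ are exactly those of $K$.

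Property (ii) holds because the process has stopped and $L_j<L$.

*Step 2: counting star types.* For a solution $z$ of $Sys(f)$, define

$$y(z)_t=\sum_{v\in V}\ \sum\{z_h\mid h\text{ is a }v\text{-completion of }f\text{ in which }v\text{ has star type }t\}.$$

By (3), the entries of $y(z)$ sum to $|V|$. A node that is complete in $f$ has $f$ as its only completion and contributes exactly 1. So by (ii), for $t\notin T$ the entry $y(z)_t$ is the number of nodes of $K$ with star type $t$.

Let $e$ be mutual. A $v$-completion $h$ of $f$ in which the star type of $v$ contains $e$ has exactly one node $w$ with $tp(v,w)=e$. It is a $v$-completion of its restriction $g$ to $dom(f)\cup\{v,w\}$. Conversely, every $v$-completion of such a $g$ is a $v$-completion of $f$, because $w$ is a witness of $v$. Thus (3) gives

$$y(z)[e]=\sum_{v\neq w}\ \sum\{z_g\mid f\leq g,\ dom(g)=dom(f)\cup\{v,w\},\ tp_g(v,w)=e\}.$$

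Exchanging $v$ and $w$ shows that $y(z)$ is balanced. If $e=\bar e$, the right-hand side is twice a sum over unordered pairs. Hence $y(z)$ is admissible whenever $z$ is integral.

*Step 3: combining the two solutions.* Let $z^+$ be a nonnegative solution of $Sys(f)$. By (i), $y(z^+)_t>\kappa|K|$ for all $t\in T$, while the other entries sum to $|K|$. Lemma 3 yields a balanced integer vector $x$ that is positive on $T$ and zero elsewhere. Let $z'$ be an integer solution of $Sys(f)$. For large $N$, the vector

$$y=y(z')+2Nx$$

is admissible and satisfies condition (d) of Lemma 2. It is nonzero, since its entries sum to at least $|V|$.

*Step 4: building a model.* Complete the at most $m|K|$ witnesses of nodes of $K$, one after another. This gives an extension $g\in\mathcal F$ of $f$ with $|g|\leq(m+1)^2dL$. By (ii), $K$ is the set that Lemma 2 associates with $g$ and $T$. Condition (a) holds by construction, and (c) follows from (i). For (b), every node $v$ of $g$ outside $K$ has a $v$-completion, in which its star type lies in $T$ by (ii). Lemma 2 now gives a finite model. ∎

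*Proof of Theorem 2.* By Lemma 1 we may assume that $\Phi_1$ and $\Phi_2$ are normal, with their predicates $F_i$ in $\tau_1$ and $\tau_2$, respectively. Inputs below the size thresholds of that lemma are handled by exhaustive search. The conjunction $\Phi_1\land\Phi_2$ is normal. Let $k$ be its constant from Lemma 4.

Given a $\sigma$-structure $H$ with domain $V$, let $\mathcal F$ consist of all pieces for $\Phi_1$ on at most $k$ nodes of $V$ that agree with $H$ on $\sigma$. While some $Sys(f)$, formed over the current family, lacks one of the two required solutions, delete $f$ and all its extensions. Accept if the final family is nonempty. There are $O(|V|^k)$ pieces. Linear programs and systems of linear equations over $\mathbb Z$ can be solved in polynomial time [19], so the algorithm is polynomial.

Suppose that $H$ expands to a model $M$ of $\Phi_1$. No substructure of $M$ with at most $k$ nodes is ever deleted, because its system is solved by giving value 1 to the substructures of $M$ and 0 to all other pieces. So the algorithm accepts.

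Suppose that $H$ expands to a model $M$ of $\Phi_2$, and that the algorithm accepts. Expand each remaining piece by the $\tau_2$-relations of $M$ on its domain. This gives a family of pieces for $\Phi_1\land\Phi_2$ with the same extension order. Equations (1), and equations (2) for the functions of $\Phi_1$, are unchanged. Equation (2) for a node $v$ and a function of $\Phi_2$ is just equation (1) for the successor $w$ of $v$ in $M$. We have obtained a $k$-pseudo-model of $\Phi_1\land\Phi_2$. By Lemma 4 this sentence has a finite model, a contradiction. ∎

## 5 Recovery and Rollback for Arbitrary Graphs

Theorem 2 concerns expansions over the same domain, whereas an action may make nodes disappear. The next lemma, proved in the Appendix, shows that polynomially many lost nodes suffice to explain any updated graph.

**Lemma 5.** *Let $\Phi$ be normal and $U$ a unary predicate. One can compute a polynomial $q$ such that, for every finite model $M$ of $\Phi$, there is a model with at most $q(|U^M|)$ nodes that has the same set $U$ and induces the same substructure on it.*

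**Theorem 3.** *Let $\mathcal S$, $\alpha$ and $Q$ be flat. It is decidable whether $\alpha$ retains $Q$ under $\mathcal S$. If it does, one can construct an algorithm that computes $Q(G)$ from $up(G,\alpha)$, for every $G$ validating $\mathcal S$, in time polynomial in the size of $up(G,\alpha)$. In particular, every flat action that is lossless for a flat shapes graph has polynomial-time rollback.*

*Proof.* Represent the constants by pairwise disjoint singleton predicates $P_c$. A finite structure interpreting these predicates and $\Sigma$ describes a graph, and the node set of that graph is definable in $\mathcal C^2$. By structural induction, so are all flat shapes, paths and shapes graphs. The truth of the resulting formulas is unaffected by isolated elements outside the graph.

The value of each name after a flat action is also definable in $\mathcal C^2$ over the original graph. This is the regression of [1]: sequencing corresponds to substituting formulas for atoms, and conditionals to Boolean combinations. Both operations stay within $\mathcal C^2$.

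Let $\sigma$ consist of $\Sigma$, the $P_c$, one unary marker for each argument of $Q$, and a unary predicate $U$. For $i=1,2$, let $\tau_i$ be a fresh copy of $\Sigma$, describing a graph $G_i$. Let the $\mathcal C^2$ sentence $\Phi_i$ say that

- the $P_c$ are pairwise disjoint singletons, and the markers are singletons;
- $U$ holds exactly at the elements occurring in an atom over $\sigma\setminus\{U\}$;
- $G_i$ validates $\mathcal S$, and $up(G_i,\alpha)$ is the graph described by $\Sigma$;
- the marked tuple is in $Q(G_1)$ if $i=1$, and is not in $Q(G_2)$ if $i=2$.

Then $\alpha$ retains $Q$ if and only if $\Phi_1\land\Phi_2$ has no finite model. This is decidable [9,18].

Assume that $Q$ is retained, and let $H=up(G,\alpha)$ with $G$ valid. All nodes occurring in $Q(G)$ belong to $V(H)$. Otherwise, renaming a lost node to a fresh one would give a valid graph with the same update and a different answer. It therefore suffices to test each tuple $\bar a$ over $V(H)$.

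Let $q(n)>n$ bound the polynomials of Lemma 5 for $\Phi_1^*$ and $\Phi_2^*$. Form a $\sigma$-structure $H_{\bar a}$ from $H$ by marking $\bar a$, putting $U=V(H)$, and adding isolated elements up to size $q(|V(H)|)$. Let $i=1$ if $\bar a\in Q(G)$, and $i=2$ otherwise. We claim that $H_{\bar a}$ expands to a model of $\Phi_i$.

Indeed, $G$, $H$ and $\bar a$, together with enough isolated elements, form a model of $\Phi_i$ that expands to a model of $\Phi_i^*$. Lemma 5 shrinks this model to at most $q(|V(H)|)$ elements without changing it on $U$. The result satisfies $\Phi_i$, so no element outside $U$ occurs in a $\sigma$-atom. Adding isolated elements to its $(\sigma\cup\tau_i)$-reduct proves the claim.

Hence the algorithm of Theorem 2 accepts $H_{\bar a}$ exactly when $\bar a\in Q(G)$. For rollback, recover each name in $\Sigma$. ∎

The degree of the polynomial depends on $\mathcal S$, $\alpha$ and $Q$. The hospital example shows that recovery includes bipartite matching. It also includes linear algebra.

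*Example 2.* Encode a system of linear equations modulo 2 as a graph with a node for each variable and each equation. Assume that each equation has three variables and each variable occurs in at most eight equations. Let $\mathcal S$ demand either a class marking a solution, or a class marking equations that sum to $0=1$.

Both alternatives are flat. The parity conditions at single nodes need only bounded counting. That an odd number of marked equations have right-hand side 1 is certified by a bijection between two classes that partition these equations together with one constant.

The action that deletes these certificates retains the query "the first alternative holds", and recovery decides solvability. Solvability of such systems is not definable in fixed-point logic with counting [3]. So Theorem 3 cannot be obtained by rewriting queries into that logic.

## 6 Sequence Paths and Kleene Star

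Neither omitted operator can be restored. The proof adapts arguments known for first-order logic [12,15]. Recall that UP is the class of languages accepted by polynomial-time nondeterministic machines with at most one accepting run on each input.

**Theorem 4.** *Allow either $\cdot$ or $*$ in shapes graphs, keeping actions and queries flat.*

1. *For every decidable $\mathcal L\subseteq\{0,1\}^+$ there are $\mathcal S$, $\alpha$ and $Q$ such that $\alpha$ retains $Q$ under $\mathcal S$ and $\mathcal L$ reduces in polynomial time to recovery.*
2. *All lossless actions have polynomial-time rollback if and only if $\mathrm P=\mathrm{UP}$.*

*Proof.* We first axiomatise grids with properties $r$ (right) and $u$ (up). Require that $r$ and $u$ be acyclic partial injections with $r\cdot u=u\cdot r$ and $r\cdot u^-=u^-\cdot r$. An inclusion between paths $E$ and $E'$ is written $\top\sqsubseteq\neg\exists(E\setminus E')$.

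With $\cdot$, acyclicity is expressed by a further property $o$ satisfying $r\cup u\subseteq o$, $o\cdot o\subseteq o$ and $o\cap o^-=\emptyset$.

With $*$, it is expressed by $r\cap(r^-)^*=\emptyset$ and $u\cap(u^-)^*=\emptyset$. To express the compositions, partition the nodes into classes $A_i$ for $i\in\mathbb Z_2^2$, where $r$ adds $(1,0)$ to the index and $u$ adds $(0,1)$. Each of the four compositions $s\cdot s'$ above is then the union over $i$ of

$$\big((s\cap(A_i,\top))\cup(s'\cap(A_{i'},\top))\big)^*\cap(A_i,A_{i''}),$$

where $i'$ and $i''$ are the indices reached from $i$ after $s$ and after $s\cdot s'$.

The axioms make $r^{\pm1}$ commute with $u^{\pm1}$ as partial maps. So the numbers of available $r$-steps and $r^-$-steps are constant along $u$-edges, and vice versa. Going back as far as possible in both directions leads to the same node from everywhere in an $(r\cup u)$-component. The numbers of backward steps therefore identify each component with a rectangle. Conversely, every rectangle can be equipped to satisfy the axioms.

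Given a single-tape Turing machine, add the usual flat tiling constraints. Two input classes spell a nonempty word $w$ on a prefix of the bottom row of each rectangle. The valid assignments of tile classes correspond one-to-one to the halting runs on $w$ that fit into the rectangle, with the last configuration repeated up to the top row.

For (1), take a deterministic machine deciding $\mathcal L$. Let $\alpha$ delete everything except the input classes and the $r$-edges between input nodes. Let $Q$ say that no tile shows the rejecting state. The updated graph has one path for each rectangle, spelling its input, and $Q$ holds exactly when all these words are in $\mathcal L$. So $Q$ is retained. The path spelling any word $w$ is the update of a valid graph, and recovery on it decides whether $w\in\mathcal L$.

For (2), suppose that $\mathrm P=\mathrm{UP}$. A lossless action loses no nodes of a valid graph, by the renaming argument in Theorem 3. Validation and updates take polynomial time. So the question whether a given atom belongs to a valid preimage of $H$ is in UP, and rollback is polynomial.

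Conversely, take an unambiguous polynomial-time machine for $\mathcal L\in\mathrm{UP}$, and forbid rejecting tiles. Let $\alpha$ delete the tile classes. Every rectangle has at most one valid tiling for its input, so $\alpha$ is lossless. Given $w$, build an untiled square of sufficient polynomial size with input $w$, and run the rollback algorithm with a clock. Then $w\in\mathcal L$ exactly when the output is a valid graph whose update is that square. Hence $\mathcal L\in\mathrm P$. ∎

## 7 Conclusion and Future Work

The update language of [1] cannot undo all of its lossless updates. Yet a fixed flat update under flat constraints cannot hide the answer to a flat query computationally: if the updated graph always determines the answer, it yields the answer in polynomial time. The reason is a separation property of $\mathcal C^2$ over finite structures that does not depend on SHACL.

Our exponents are very large, and we make no claim of practicality. We leave open whether a fixed exponent suffices, whether recovery can be P-hard for flat inputs, and whether one can decide if a given lossless flat action is undone by another action.

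## Appendix

**Proof of Lemma 1.** Write all quantifiers in the form $\exists^{\geq n}$ with $n\geq1$. Consider an innermost quantified subformula, which up to exchanging the variables is $\exists^{\geq n}y\,\psi(x,y)$. It is equivalent to $\eta_n\lor(\psi(x,x)\land\eta_{n-1})$, where $\eta_j=\exists^{\geq j}y\,(y\neq x\land\psi)$ and $\eta_0$ is true.

Replace each $\eta_j$ with $j\geq1$ by a fresh atom $P(x)$. Introduce fresh total functions $F_1,\dots,F_j$, require them to be irreflexive and pairwise disjoint, and add the universal closures of

$$P(x)\land F_i(x,y)\to\psi\quad(1\leq i\leq j),\qquad\qquad\neg P(x)\land y\neq x\land\psi\to\bigvee_{i<j}F_i(x,y).$$

These conditions force $P$ to agree with $\eta_j$. They can be met in every structure with more than $j$ elements. Repeat until the original sentence has become quantifier-free, and add its universal closure. ∎

**Proof of Lemma 2.** Let $C$ be the set of witnesses of nodes of $K$ that lie outside $K$. Then $|C|\leq m|K|$, and by (a) all nodes of $C$ have star types in $T$. By (c), each $t\in T$ has a *prototype*: a node of $g$ outside $C$ with star type $t$.

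Form a set $W$ from $C$ and new copies of the prototypes, so that exactly $y_t$ members are assigned each star type $t\in T$. By (d), there are at least $9m^2$ copies of each prototype. The model will have domain $K\cup W$. Keep the structure of $g$ on $K$. Give each member of $W$ the 1-type of its original in $g$, and the 2-types of that original towards $K$. No prototype is a witness of a node of $K$, so the nodes of $K$ have exactly their old witnesses.

It remains to choose the 2-types inside $W$. A *slot* is a pair $(v,e)$, where $e$ belongs to the star type assigned to $v$. It is *open* if $v$ does not yet have a witness of 2-type $e$. Only nodes of $W$ have open slots.

*Mutual slots.* There are $y[e]$ slots of type $e$. The mutual slots filled so far come in pairs $(v,e),(v',\bar e)$. Since $y$ is admissible, the open mutual slots can be paired in the same way. View each such pair as a link between $v$ and $v'$. The links form a multigraph on $W$ of degree at most $m$. Choose the pairing that maximises the number of adjacent pairs of distinct nodes.

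Suppose that the link $(v,e),(v',\bar e)$ is a loop or is parallel to another link. All mutual slots of copies are open, so there are at least $9m^2/2$ links of type $\{e,\bar e\}$. At most $2m(m+1)<9m^2/2$ links touch a node at distance at most 1 from $v$ or $v'$. Take a link $(w,e),(w',\bar e)$ that touches no such node, and replace the two links by $(v,e),(w',\bar e)$ and $(w,e),(v',\bar e)$.

If $w\neq w'$, this creates two adjacent pairs and destroys at most one. If $w=w'$, it creates at least one and destroys none. Both cases contradict maximality. So the multigraph is simple, and we give each linked pair the 2-type of its link.

*One-way slots.* Partition $W$ into $W_0,W_1,W_2$, each containing at least $m$ nodes of every star type in $T$. Let $(v,e)$ be an open one-way slot with $v\in W_j$. In $g$, the corresponding witness lies outside $K$. By (b), at least $m$ nodes of $W_{j+1\bmod3}$ have its 1-type. At most $m-1$ of them serve other slots of $v$. Choose another one, $w$, and put $tp(v,w)=e$. The cyclic order of the three parts ensures that no pair receives two 2-types.

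*Silent pairs.* Let $t,t'\in T$, possibly equal. By (c), $g$ has two disjoint sets of $2m+1$ nodes, with star types $t$ and $t'$ respectively. At most $2m(2m+1)$ of the $(2m+1)^2$ pairs between them are not silent. So $g$ contains a silent pair with these star types. Use its 2-type for all remaining pairs of $W$ that are assigned $t$ and $t'$, taking each unordered pair in one orientation.

All 1-types and 2-types of the resulting structure occur in $g$, so it satisfies $\forall x\forall y\,\chi$. Every node has exactly its assigned star type, so each $F_i$ is a total function. ∎

**Proof of Lemma 5.** Let $T$ initially consist of the star types of the nodes of $M$ outside $U$. Throughout, let $K$ be the set of nodes with star type outside $T$, so that initially $K=U^M$. While some $t\in T$ occurs fewer than $m|K|+9m^2$ times in $M$, remove it from $T$. There are at most $d$ rounds, and each increases $|K|$ to at most $(m+1)|K|+9m^2$. So finally $|K|=O(|U^M|+1)$.

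Conditions (a)–(c) of Lemma 2 now hold for $g=M$. The vector counting the star types of $M$ is admissible and satisfies (d). With additional unknowns for slack and parity, admissibility and (d) form a system of linear equations over the nonnegative integers. Its dimensions and coefficients are bounded in terms of $\Phi$, and its right-hand sides are $O(|K|+1)$.

A solvable system of this kind with $a$ equations, $b$ unknowns and numbers of absolute value at most $c$ has a solution with entries at most $b(ac)^{2a+1}$ [17]. So our system has a solution $y$ whose entries are polynomial in $|K|$. It is nonzero by (d), since $T$ or $K$ is nonempty. Lemma 2 gives a model of polynomial size that agrees with $M$ on $K\supseteq U^M$. Its other nodes have star types in $T$ and so lie outside $U$. ∎
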